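# The Complexity of the Coincidence of Efficiency and Weak Efficiency: a Trichotomy for Closed Free-disposal Sets in Separable Banach Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the ordering cone has empty interior, weak efficiency can be defined through the quasi-relative interior. The known characterization of its equality with efficiency then involves a search for a dominating point in an infinite-dimensional set. We determine when this search can be eliminated for closed free-disposal sets in a separable Banach lattice. The family of such sets for which the equality holds is Borel in finite dimension. In infinite dimension it is complete coanalytic if the lattice has a certain order compactness property, and $\Pi^1_2$-complete otherwise. For $1\le p<\infty$, the second case includes $l^p$, where a test on pairs of commodities suffices. The third includes $L^p$ with Lebesgue measure, where no universally quantified Borel condition characterizes the equality. For convex sets in $L^p$ the family is complete coanalytic.

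**Keywords.** Vector optimization, Efficiency, Free disposal, Quasi-relative interior, Banach lattice, Projective set.

**AMS Subject Classification:** 90C29, 90C48, 46B42, 03E15.

## 1 Introduction

In vector optimization and production theory one usually wants efficient points, whereas many methods deliver weakly efficient ones. It is therefore useful to recognize the sets for which the two notions agree. Bonnisseau and Crettez [2] found a necessary and sufficient condition for closed free-disposal subsets of $\mathbb R^n$, and an infinite-dimensional version appears in [11, Proposition 6.1]. Closedness and free disposal were removed in finite dimension in [5]. For certain polyhedral technologies the equality can be checked by linear programming [7]. Flores-Bazán, Flores-Bazán and Laengle [4] reached cones $P$ with empty interior, such as $l^p_+$ and $L^p_+$. They characterized the equality by a midpoint condition, Assumption (H), stated with the quasi-relative interior $\operatorname{qri}P$.

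The condition of [2] asks, for every pair of plans, a question that is settled by countably many membership checks in the production set $Y$. Assumption (H) asks whether a plan belongs to $Y+\operatorname{qri}P$, which requires a further search through $\operatorname{qri}P$. One would like to improve the theorem of [4] by removing this search, at least under the original hypotheses of closedness and free disposal.

We determine exactly which separable Banach lattices allow this improvement. Under an order compactness property, Assumption (K), we replace (H) by a condition that involves only distances to $Y$. When (K) fails, the equality is $\Pi^1_2$-complete, so every characterization must keep a universal quantifier followed by an existential one. The dividing line is not the emptiness of the interior, since it separates the two spaces treated side by side in [4]. For $1\le p<\infty$ the complexity of the equality is as follows.

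| Commodity space | Closed free-disposal sets | Convex ones among them |
|---|---|---|
| $\mathbb R^n$ | Borel | Borel |
| $l^p$, $c_0$, $C[0,1]$ | $\Pi^1_1$-complete | $\Pi^1_1$-complete |
| $L^p$ (Lebesgue measure) | $\Pi^1_2$-complete | $\Pi^1_1$-complete |

The use of projective complexity to rule out simple characterizations is classical; see [1] and [8, Sections 27, 33, 37]. We borrow from that theory the coding of closed subsets of the Baire space by compact sets, which goes back to Hurewicz. Enlarging a cone by means of a strictly positive functional is in the spirit of Henig [6]. We know of no earlier lower bound for the characterizations in [2, 4, 5, 11].

Section 2 states the problem and Section 3 collects the tools. Section 4 gives the improved criterion and a matching lower bound. The main construction and the trichotomy are in Section 5. Sections 6 and 7 treat $L^p$ and $l^p$, and Section 8 concludes.

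## 2 Formulation of the problem

Let $L\neq\{0\}$ be a real separable Banach lattice with positive cone $P$ and dual cone $P^*$. By [3, Theorem 3.10],

$$\operatorname{qri}P=\{q\in P:\ f(q)>0\ \ \forall f\in P^*\setminus\{0\}\}. \tag{1}$$

The efficient and weakly efficient points of a nonempty set $Y\subseteq L$ are

$$E(Y,P):=Y\setminus\big(Y+(P\setminus\{0\})\big),\qquad E_W(Y,P):=Y\setminus(Y+\operatorname{qri}P).$$

According to [4, Corollary 5.3], these sets are equal if and only if $Y$ satisfies

**Assumption (H):** the midpoint of any two distinct comparable points of $Y\setminus(Y+\operatorname{qri}P)$ lies in $Y+\operatorname{qri}P$.

Let $\mathcal F$ be the family of nonempty closed sets $Y$ with free disposal, that is, $Y+P=Y$. We study

$$\mathcal H:=\{Y\in\mathcal F:\ E(Y,P)=E_W(Y,P)\},\qquad \mathcal H_c:=\{Y\in\mathcal H:\ Y\text{ is convex}\}.$$

By the definitions, $Y\in\mathcal F$ belongs to $\mathcal H$ if and only if

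$$Y+(P\setminus\{0\})\subseteq Y+\operatorname{qri}P. \tag{2}$$

Property (2) makes sense for any set, and it is preserved by translations and arbitrary unions.

The functions $Y\mapsto\operatorname{dist}(v,Y)$, $v\in L$, generate the Effros $\sigma$-algebra on the nonempty closed sets. It makes them a standard Borel space [8, Theorem 12.6]. Free disposal means that $\operatorname{dist}(\cdot,Y)$ is nonincreasing for the order of $L$, and convexity of $Y$ means that this function is convex. Both properties can be checked on countable dense sets, so both are Borel. The relation $y\in Y$ is also Borel.

**Definition 2.1.** A *pointwise test* consists of a standard Borel space $Z$ and a Borel set $B\subseteq\mathcal F\times Z$. A set $Y$ *passes* it if $(Y,\zeta)\in B$ for every $\zeta\in Z$.

For instance, $\zeta$ may list countably many plans $y$ and directions $q\in P$. Then $B$ may be any Borel relation among them, their distances to $Y$, and the shortage values $\sup\{t:\ y-tq\in Y\}$.

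Suppose that $u\in\operatorname{int}P$. Then $\operatorname{qri}P=\operatorname{int}P$ and, for $Y\in\mathcal F$,

$$v\in Y+\operatorname{qri}P\iff v-u/m\in Y\ \text{ for some } m\in\mathbb N. \tag{3}$$

In this case (H) is a pointwise test. We ask whether some pointwise test characterizes $\mathcal H$ in general.

## 3 Basic Definitions and Preliminaries on Lattices and Projective Sets

We write $\mathbb N=\{1,2,\dots\}$, and $y^+$, $y^-$ for the positive and negative parts of $y$. By separability we may fix $u\in\operatorname{qri}P$ and $\rho\in P^*$ with $\|u\|=\|\rho\|=1$ and $\rho>0$ on $P\setminus\{0\}$. For $\varepsilon>0$ and $M\in\mathbb N$, set

$$U_\varepsilon:=\{q:\ 0\le q\le u,\ \|u-q\|\le\varepsilon\},\qquad S_M:=\{f\in P^*:\ f(u)=1,\ \|f\|\le M\}.$$

Each $S_M$ is nonempty and weak$^*$ compact. By (1), $q\in P$ lies in $\operatorname{qri}P$ if and only if it is *positive on* every $S_M$, meaning that $f(q)>0$ for all $f\in S_M$.

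Part (a) of the next lemma is classical [10, Section II.6].

**Lemma 3.1.**

(a) *A vector $q\in P$ lies in $\operatorname{qri}P$ if and only if $c\wedge nq\to c$ for all $c\in P$, and it suffices to check this for $c=u$. In particular, $\operatorname{qri}P$ is Borel, and $c\wedge q\ne0$ whenever $c\in P\setminus\{0\}$ and $q\in\operatorname{qri}P$.*

(b) *If $q_i\in U_{\varepsilon_i}$ for countably many $i$ and $\sum_i\varepsilon_i\le\varepsilon$, then some $q\in U_\varepsilon$ satisfies $q\le q_i$ for all $i$.*

*Proof.* (a): Let $q\in\operatorname{qri}P$. By (1) and separation, $P-\mathbb R_+q$ is dense. Thus $\|c+c'-tq\|$ can be made arbitrarily small with $c'\in P$, $t\ge0$. For $n\geq t$ we have
$$c-c\wedge nq=(c-nq)^+\le|c+c'-tq|.$$
Conversely, if $u\wedge nq\to u$ and $f\in P^*$ vanishes at $q$, then $f(u)=0$, so $f=0$.

(b): Take $q=\big(u-\sum_i(u-q_i)\big)^+$. □

We also use that an infinite-dimensional Banach lattice contains an infinite sequence of pairwise disjoint nonzero positive vectors [9, Section 26].

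A subset of a standard Borel space is $\Pi^1_1$, or *coanalytic*, if it is defined by a formula "$\forall\zeta\ B$". It is $\Pi^1_2$ if defined by "$\forall\zeta\ \exists\zeta'\ B$", and $\Sigma^1_2$ if defined by "$\exists\zeta\ \forall\zeta'\ B$". Here $B$ is Borel and the variables range over standard Borel spaces. Thus pointwise tests define exactly the coanalytic subfamilies of $\mathcal F$, and (2) shows that $\mathcal H$ is always $\Pi^1_2$.

Let $C=\{0,1\}^{\mathbb N}$. A $\Pi^1_n$ set is *complete* if every $\Pi^1_n$ subset of $C$ is its preimage under a Borel map. A $\Pi^1_1$-complete set is not Borel. A $\Pi^1_2$-complete set is not $\Sigma^1_2$, and hence not coanalytic [8, Section 37].

Let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification, and let $\Gamma\subseteq\overline{\mathbb N}^{\mathbb N}$ be the set of nondecreasing sequences. It is compact, metrizable and zero-dimensional. The finite-valued sequences form a dense subset $\Gamma_0$, homeomorphic to $\mathbb N^{\mathbb N}$. Every $\gamma\in\Gamma\setminus\Gamma_0$ is eventually $\infty$.

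Analytic sets are projections of closed sets along $\mathbb N^{\mathbb N}$. Hence a $\Pi^1_1$ set, respectively a $\Pi^1_2$ set, $Q\subseteq C$ can be written as

$$Q=\{z:\ \forall\beta\in\Gamma_0,\ (z,\beta)\notin R_0\},\quad R_0\subseteq C\times\Gamma_0\text{ closed}; \tag{4}$$

$$Q=\{z:\ \forall x\in C\ \exists\beta\in\Gamma_0,\ (z,x,\beta)\in R_0\},\quad R_0\subseteq C^2\times\Gamma_0\text{ closed}. \tag{5}$$

**Remark 3.2.** Suppose $Y_z=\operatorname{cl}\bigcup_{m\in\mathbb N}Y_{z,m}$, where each nonempty set $Y_{z,m}$ is locally constant in $z\in C$. Then $z\mapsto Y_z$ is Borel, because $\operatorname{dist}(v,Y_z)=\inf_m\operatorname{dist}(v,Y_{z,m})$.

## 4 Assumption (H) Revisited and a Pointwise Test

We consider a condition on a set $Y\in\mathcal F$ and a condition on the space $L$.

**Assumption (A):** for all $y\in Y$, $c\in P\setminus\{0\}$ and $\varepsilon>0$, there is $t>0$ such that
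$$\inf_{q\in U_\varepsilon}\operatorname{dist}(y+c-tq,\,Y)=0.$$

**Assumption (K):** for each $\lambda\in P^*\setminus\{0\}$ there is $\varepsilon>0$ such that every sequence $(q_k)$ in $U_\varepsilon$ admits $d\in P$ with
$$\lambda(d)>0,\qquad\liminf_k\|(d-q_k)^+\|=0.$$

In (A) we may restrict $\varepsilon$ and $t$ to rationals and take the infimum over a countable dense set. So (A) is a pointwise test with variable $(y,c)$. Assumption (K) says that bundles close to $u$ asymptotically contain, along a subsequence, a common bundle of positive value.

**Proposition 4.1.** *Assumption (K) holds if $\operatorname{int}P\neq\emptyset$ or if the order interval $[0,u]$ is compact.*

*Proof.* In the first case $u\in\operatorname{int}P$, and $d=u/2$ works for small $\varepsilon$. In the second, take $\varepsilon<\lambda(u)/\|\lambda\|$ and let $d$ be a cluster point of $(q_k)$. □

**Lemma 4.2.** *Assume (K). For each $M$ there is $\varepsilon>0$ such that every sequence $(q_k)$ in $U_\varepsilon$ admits $d\in P$, positive on $S_M$, with $\liminf_k\|(d-q_k)^+\|=0$.*

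*Proof.* Suppose this fails for some $M$. For each $n$ choose a sequence $(q_{n,k})_k$ in $U_{2^{-n}}$ admitting no such $d$. By separability we may pass to a subsequence so that $\lim_k\|(d-q_{n,k})^+\|$ exists for all $d\in P$. The vectors $d\in P$ for which this limit is zero form a closed convex set $Z_n$, with $0\in Z_n\subseteq[0,u]$.

If $(z_l)$ is dense in $Z_n$, then $\sum_l2^{-l}z_l\in Z_n$. Some $\lambda_n\in S_M$ therefore vanishes at this vector, and hence on all of $Z_n$. Let $\lambda\in S_M$ be a weak$^*$ cluster point of $(\lambda_n)$. Take $\varepsilon$ from (K) for this $\lambda$, and $m$ with $2^{-m}\le\varepsilon$.

By Lemma 3.1(b) there are $q_k\in U_\varepsilon$ with $q_k\le q_{n,k}$ for all $n>m$. The vector $d$ given by (K) belongs to $Z_n$ for every $n>m$. Thus $\lambda(d)=0$, a contradiction. □

**Theorem 4.3.** *Every $Y\in\mathcal H$ satisfies (A). Conversely, a set $Y\in\mathcal F$ satisfying (A) belongs to $\mathcal H$ in each of the following cases:*

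(a) *$L$ satisfies (K);*

(b) *$Y$ is convex and $[0,u]$ is weakly compact.*

*Proof.* Let $y+c-q\in Y$ with $q\in\operatorname{qri}P$. For large $n$ we have $u\wedge nq\in U_\varepsilon$, and $y+c-\frac1n(u\wedge nq)\in Y$. So (2) implies (A).

For the converse we first show that

$$\text{for all } v\in Y+(P\setminus\{0\})\text{ and } M,\text{ some } c_M\in P,\text{ positive on }S_M,\text{ has } v-2c_M\in Y. \tag{6}$$

In case (a), take $\varepsilon$ from Lemma 4.2. By (A) there are $t>0$ and $q_k\in U_\varepsilon$ with $\operatorname{dist}(v-tq_k,Y)\to0$. For the vector $d$ of the lemma, free disposal gives
$$\operatorname{dist}(v-td,Y)\le\operatorname{dist}(v-tq_k,Y)+t\|(d-q_k)^+\|.$$
Hence $v-td\in Y$.

In case (b), take $\varepsilon<1/M$. The set $U_\varepsilon$ is weakly compact and $\operatorname{dist}(\cdot,Y)$ is weakly lower semicontinuous. So the infimum in (A) is attained at some $d\in U_\varepsilon$, and $f(d)\ge1-M\varepsilon>0$ on $S_M$. In both cases $c_M=td/2$ proves (6).

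Now let $v_0\in Y+(P\setminus\{0\})$. Inductively, apply (6) to $v_{M-1}$, scale $c_M$ down so that $\|c_M\|\le2^{-M}$, and put $v_M=v_{M-1}-c_M$. Again $v_M\in Y+(P\setminus\{0\})$. The vector $q=\sum_Mc_M$ lies in $\operatorname{qri}P$, and $v_0-q\in Y$ by closedness. This is (2). □

In infinite dimension the remaining universal quantifier cannot be removed, even for convex sets.

**Theorem 4.4.** *Let $\dim L=\infty$ and let $Q\subseteq C$ be coanalytic. There is a Borel map $z\mapsto Y_z\in\mathcal F$ such that $Y_z\in\mathcal H$ if and only if $z\in Q$. Each $Y_z$ is convex and contains $0$, and $Y_z\cap(-P)$ is bounded.*

*Proof.* Fix pairwise disjoint positive unit vectors $e_0$ and $e_{n,k}$, $n,k\in\mathbb N$. For a Borel probability $\mu$ on $\Gamma$ put
$$b(\mu):=\sum_{n,k\in\mathbb N}2^{-n}\mu\{\gamma:\gamma(n)=k\}\,e_{n,k},\qquad\theta(\mu):=\sum_n8^{-n}\mu\{\gamma:\gamma(n)=\infty\}.$$
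Both maps are affine, $\|b(\mu)\|\le1$, and $\theta$ is weak$^*$ upper semicontinuous.

Let $g(s,t)=st/(s+t)$ on $\mathbb R_+^2$, with $g(0,0)=0$. This function is continuous, concave and nondecreasing, and $g(s,t)\le t$. It is strictly increasing in $s$ when $t>0$. For a nonempty compact $G\subseteq\Gamma$, let $V(G)$ consist of all $y$ with $\rho(y)\ge-1$ such that

$$y+b(\mu)+g\big(1+\rho(y),\theta(\mu)\big)\,u\ge0\quad\text{for some probability }\mu\text{ on }G. \tag{7}$$

This set is convex, contains $0$ and has free disposal. Also $\|y^-\|\le2$ on it.

*The set $V(G)$ is closed.* Let $y_l\to y$, with witnesses $\mu_l$ in (7). Passing to a subsequence, we may assume $\mu_l\to\mu$ weak$^*$ and
$$g_l:=g(1+\rho(y_l),\theta(\mu_l))\to\bar g\le g(1+\rho(y),\theta(\mu)).$$
The vectors $w_l:=(y_l+b(\mu)+g_lu)^-$ converge to $w:=(y+b(\mu)+\bar gu)^-$, and
$$w_l\le|b(\mu_l)-b(\mu)|=\sum_{n,k}\alpha^l_{n,k}e_{n,k}.$$
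Here each $\alpha^l$ is nonnegative and summable. Moreover $\alpha^l_{n,k}\to0$ as $l\to\infty$, since $\{\gamma:\gamma(n)=k\}$ is clopen. By disjointness and dominated convergence,
$$\|w_l\wedge w_{l'}\|\le\sum_{n,k}\min\{\alpha^l_{n,k},\alpha^{l'}_{n,k}\}\to0\quad\text{as } l'\to\infty.$$
Thus $w_l\wedge w=0$ for all $l$. Hence $w=0$ and $y\in V(G)$.

*If $G\cap\Gamma_0=\emptyset$, then (2) holds.* Every witness $\mu$ has $\theta(\mu)>0$. Since $g$ is then strictly increasing in its first variable, a witness for $y$ is also one for $y+c-tu$ when $c\in P\setminus\{0\}$ and $t>0$ is small.

*If $\beta\in G\cap\Gamma_0$, then (2) fails.* We have $-b(\delta_\beta)\in V(G)$, where $\delta_\beta$ is the Dirac measure. Suppose that $-b(\delta_\beta)+e_0-q\in V(G)$, with $q\in\operatorname{qri}P$ and witness $\mu$. Then

$$b(\delta_\beta)+q\le e_0+b(\mu)+\theta(\mu)u. \tag{8}$$

Put $\eta_n=\mu\{\gamma:\gamma(n)\ne\beta(n)\}$. By disjointness, (8) gives $2^{-n}\eta_ne_{n,\beta(n)}\le\theta(\mu)u$, so $\eta_n\le2^n\theta(\mu)$. Therefore
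$$\theta(\mu)\le\sum_n8^{-n}\eta_n\le\theta(\mu)/3.$$
It follows that $\theta(\mu)=0$, all $\eta_n$ vanish, and $\mu=\delta_\beta$. Now (8) reads $q\le e_0$. Thus $q\wedge e_{1,1}=0$, contrary to Lemma 3.1(a).

*The reduction.* Represent $Q$ as in (4), and write $|n$ for restriction to the first $n$ terms. Let $G_z$ consist of those $\gamma\in\Gamma$ for which, whenever $\gamma(n)<\infty$, some $(z',\beta)\in R_0$ satisfies $z'|n=z|n$ and $\beta|n=\gamma|n$. This set is nonempty and compact. Since $R_0$ is closed, $G_z\cap\Gamma_0=\{\beta:(z,\beta)\in R_0\}$. So $Y_z:=V(G_z)$ lies in $\mathcal H$ exactly when $z\in Q$.

To check measurability, let $\pi_m\gamma$ keep $\gamma(n)$ when $\max\{n,\gamma(n)\}\le m$ and replace it by $\infty$ otherwise. Then $\pi_m(G_z)\subseteq G_z$, and $\pi_m(G_z)$ depends only on $z|m$. Let $\mu$ witness $y\in Y_z$, and let $\mu_m$ be its image under $\pi_m$. We have $b(\mu_m)\le b(\mu)$, $b(\mu_m)\to b(\mu)$ and $\theta(\mu_m)\ge\theta(\mu)$. Hence $y+b(\mu)-b(\mu_m)$ belongs to $V(\pi_m(G_z))$ and tends to $y$. Remark 3.2 applies. □

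## 5 Characterizing when the Coincidence Admits a Pointwise Test

Suppose that (K) fails. Then there are $\lambda\in P^*\setminus\{0\}$ and $q_{n,i}\in U_{2^{-n}}$, $n,i\in\mathbb N$, such that for every $n$ and $d\in P$,

$$\liminf_i\|(d-q_{n,i})^+\|=0\ \Longrightarrow\ \lambda(d)=0. \tag{9}$$

The proof of Theorem 4.3 shows the obstacle to a lower bound: under free disposal, partial improvements can be added up. We control this by allowing only a bounded number of elements of $\Gamma$ at each scale $1/j$. Any surplus pays for one more element at all sufficiently small scales.

For $j,n,k\in\mathbb N$ define
$$\varphi_{j,n,k}(y):=\inf_{i\ge k}\Big\|\Big(y+\rho(y)\big(u/j+q_{n,i}\big)\Big)^-\Big\|.$$
These functions are Lipschitz and nonincreasing in $y$. For $G\subseteq\Gamma$, let $W(G)$ consist of all $y$ with

$$\rho(y)\ge0,\qquad y\ge-\rho(y)u, \tag{10}$$

such that for each $j$ there is a finite set $F_j\subseteq G$ with $|F_j|\le j\rho(y)$ and

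$$\varphi_{j,n,k}(y)\le\frac{\rho(y)}k\quad\text{for all } n\ge j\text{ and all } k\in\mathbb N\text{ with } k\le\min_{\gamma\in F_j}\gamma(n). \tag{11}$$

We use the convention $\min\emptyset=\infty$.

**Lemma 5.1.** *The following assertions hold.*

(a) *$0\in W(G)=W(G)+P$, and $W(G)$ increases with $G$.*

(b) *Let $y_l\in W(G_l)$ and $y_l\to y$. Suppose that $G$ contains every limit of points $\gamma_l\in G_l$ along a subsequence. Then $y\in W(G)$.*

(c) *If $G\cap\Gamma_0\ne\emptyset$, then $W(G)$ satisfies (2).*

(d) *If $G\cap\Gamma_0=\emptyset$, then $\lambda(y^-)=0$ for all $y\in W(G)$.*

*Proof.* (a): For $y=0$ take $F_j=\emptyset$. Increasing $y$ or $G$ preserves every requirement.

(b): Condition (10) is closed. Fix $j$. The sets $F_j^l$ associated with $y_l$ have bounded cardinality. Along a subsequence they have a constant cardinality, which is at most $j\rho(y)$, and their enumerated elements converge. Let $F_j\subseteq G$ be the set of limits. If $k\in\mathbb N$ and $k\le\min_{\gamma\in F_j}\gamma(n)$, the same inequality holds eventually for $F^l_j$. So (11) passes to the limit.

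(c): Fix $\beta\in G\cap\Gamma_0$, $y\in W(G)$ and $c\in P\setminus\{0\}$. Put $\tau=\rho(y)$ and $\delta=\rho(c)/2$. Choose an integer $j_0\ge1/\delta$ and put $t=\delta/j_0$.

For $j>j_0$ let $F_j'=F_j\cup\{\beta\}$, so that $|F'_j|\le j(\tau+\delta)$. For $n\ge j>j_0$ the number $k(j,n):=\min_{\gamma\in F_j'}\gamma(n)$ is finite. By (11) we can choose $r_{j,n}\in\{q_{n,i}:\ i\ge k(j,n)\}$ with

$$\big\|\big(y+\tau(u/j+r_{j,n})\big)^-\big\|\le\frac{\tau+\delta}{k(j,n)}. \tag{12}$$

For each $n$ we have chosen at most $n$ vectors, all in $U_{2^{-n}}$. Set $\varepsilon_l=\sum_{n\ge l}n2^{-n}$. Lemma 3.1(b) provides $w_l\in U_{\varepsilon_l}$ lying below every $r_{j,n}$ with $n\ge l$. Define
$$q:=\sum_l2^{-l}w_l\le u.$$
Since $w_l\to u$, a positive functional vanishing at $q$ vanishes at $u$. Thus $q\in\operatorname{qri}P$. Splitting the series at $l=n$ gives

$$q\le r_{j,n}+2^{-n}u\le r_{j,n}+u/j\qquad(n\ge j>j_0). \tag{13}$$

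We claim that $y':=y+c-tq\in W(G)$. As $t\le\delta$, we have $\rho(y')\ge\tau+\delta$ and $y'\ge-(\tau+\delta)u$, so (10) holds. For (11) there are two cases.

If $j\le j_0$, then $tq\le\delta u/j$. Hence $\varphi_{j,n,k}(y')\le\varphi_{j,n,k}(y)$ for all $n,k$, and the set $F_j$ still works.

If $j>j_0$ and $n\ge j$, then (13) yields
$$y'+\rho(y')(u/j+r_{j,n})\ge y+\tau(u/j+r_{j,n}).$$
By (12), $\varphi_{j,n,k}(y')\le\rho(y')/k$ for all $k\le k(j,n)$. So $F'_j$ works, and the claim follows.

(d): Let $y\in W(G)$ and $\tau=\rho(y)$. If $\tau=0$, then $y\ge0$ by (10). Otherwise fix $j$ and put $d=(y/\tau+u/j)^-$. The finitely many elements of $F_j$ are eventually $\infty$. So for some $n\ge j$, inequality (11) holds for every $k$. Since
$$(d-q_{n,i})^+=(y/\tau+u/j+q_{n,i})^-,$$
we get $\liminf_i\|(d-q_{n,i})^+\|=0$, and $\lambda(d)=0$ by (9). From $y^-\le\tau(d+u/j)$ we obtain $\lambda(y^-)\le\tau\lambda(u)/j$. Now let $j\to\infty$. □

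The next proof takes a union of translates of the sets $W(G)$ that do not interfere with each other. It also adds approximating translates, which make the reduction Borel.

**Theorem 5.2.** *Assume that (K) fails, and let $Q\subseteq C$ be $\Pi^1_2$. There is a Borel map $z\mapsto Y_z\in\mathcal F$ such that $Y_z\in\mathcal H$ if and only if $z\in Q$. Each $Y_z$ contains $0$, and $Y_z\cap(-P)$ is bounded.*

*Proof.* *Step 1: auxiliary vectors.* By Proposition 4.1, $\operatorname{int}P=\emptyset$. Thus $\dim L=\infty$, and $D:=\bigcup_n(nu-P)$ is meagre. Taking the positive part of a vector outside $D$, we find $h\in P\setminus D$.

Mycielski's theorem [8, Theorem 19.1] states that, given a meagre binary relation on a nonempty perfect Polish space, there is a Cantor set no two distinct points of which are related. We apply it to the relation $v'-v\in D$. It gives a continuous map $a:C\to L$ with

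$$a(x')-a(x)\notin D\quad\text{whenever } x'\ne x. \tag{14}$$

After a translation, $0\in a(C)$.

We also need a vector $\bar c\in[0,u]\setminus\{0\}$ such that

$$\lambda\big((q-\bar c)^+\big)>0\quad\text{for all } q\in\operatorname{qri}P. \tag{15}$$

Choose disjoint nonzero $c_1,c_2\in P$. Replacing them by $c_i\wedge u$, we may assume that they lie in $[0,u]$. If $\lambda(c_1)=0$, take $\bar c=c_1$. Otherwise take $\bar c=c_2$. In the latter case $(q-c_2)^+\ge q\wedge c_1\ge\frac1n(nq\wedge c_1)$, and Lemma 3.1(a) gives (15).

*Step 2: definition of $Y_z$.* Represent $Q$ as in (5). Let $R_\infty$ be the union of $C^2\times\{(\infty,\infty,\dots)\}$ and the closure of $R_0$ in $C^2\times\Gamma$. Then $R_\infty\cap(C^2\times\Gamma_0)=R_0$. Write the compact set $R_\infty$ as the intersection of clopen sets $R_1\supseteq R_2\supseteq\cdots$.

For $m\in\overline{\mathbb N}$ put $G_m(z,x):=\{\gamma:(z,x,\gamma)\in R_m\}$. With $2^{-\infty}=0$, define

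$$Y_z:=\bigcup_{x\in C}\ \bigcup_{m\in\overline{\mathbb N}}\Big(a(x)+2^{-m}h+W\big(G_m(z,x)\big)\Big). \tag{16}$$

This set contains $0$ and has free disposal. The index space $C\times\overline{\mathbb N}$ is compact, the translation vector is continuous on it, and $\{(x,m,\gamma):\gamma\in G_m(z,x)\}$ is closed. Hence $Y_z$ is closed by Lemma 5.1(b).

Suppose $y=a(x)+2^{-m}h+w\le0$, with $w\in W(G_m(z,x))$. Then $\rho(w)\le\|a(x)\|$, so (10) gives $a(x)-\|a(x)\|u\le y\le0$. Thus $Y_z\cap(-P)$ is bounded.

Since $W(G_\infty(z,x))\subseteq W(G_m(z,x))$, the terms with finite $m$ form a dense subset of $Y_z$. For finite $m$ the section of the clopen set $R_m$ at $z$ is locally constant in $z$. By Remark 3.2, $z\mapsto Y_z$ is Borel.

*Step 3: the case $z\in Q$.* Every $G_\infty(z,x)$ meets $\Gamma_0$, and so does every $G_m(z,x)$. By Lemma 5.1(c), each term of (16) satisfies (2). Hence $Y_z\in\mathcal H$.

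*Step 4: the case $z\notin Q$.* Choose $x$ with $G_\infty(z,x)\cap\Gamma_0=\emptyset$. We have $a(x)\in Y_z$. If (2) held, we could write
$$a(x)+\bar c-q=a(x')+2^{-m}h+w,\qquad q\in\operatorname{qri}P,\quad w\in W(G_m(z,x')).$$
By (10),
$$a(x')-a(x)+2^{-m}h\le(1+\rho(w))\,u.$$
As $h\ge0$, (14) forces $x'=x$. As $h\notin D$, it follows that $m=\infty$. Thus $\bar c-q\in W(G_\infty(z,x))$. Lemma 5.1(d) gives $\lambda((q-\bar c)^+)=0$, contradicting (15). □

We can now state the main result.

**Theorem 5.3.** *Let $L\ne\{0\}$ be a separable Banach lattice. Exactly one of the following holds:*

(a) *$\dim L<\infty$, and $\mathcal H$ and $\mathcal H_c$ are Borel;*

(b) *$\dim L=\infty$, (K) holds, and $\mathcal H$ and $\mathcal H_c$ are $\Pi^1_1$-complete;*

(c) *(K) fails, and $\mathcal H$ is $\Pi^1_2$-complete.*

*Consequently, some pointwise test characterizes $\mathcal H$ if and only if (K) holds, and in that case (A) is such a test.*

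*Proof.* In finite dimension $\operatorname{int}P\neq\emptyset$, so (K) holds and the cases are exclusive.

(a): By (3), the set
$$\{(Y,y,c):\ Y\in\mathcal F,\ y\in Y,\ c\in P\setminus\{0\},\ y+c\notin Y+\operatorname{int}P\}$$
is Borel, and its section at each $Y$ is $\sigma$-compact. By the Arsenin–Kunugui theorem [8, Theorem 18.18], a Borel set with $\sigma$-compact sections in a Polish space has a Borel projection. That projection is $\mathcal F\setminus\mathcal H$.

(b): This follows from Theorems 4.3(a) and 4.4.

(c): The family $\mathcal H$ is $\Pi^1_2$ by (2), and Theorem 5.2 gives completeness. □

**Remark 5.4.** The theorem shows that (K) does not depend on the choice of $u$. In case (c), $\mathcal H$ is not even $\Sigma^1_2$. So no characterization can first choose a certificate for $Y$ from a standard Borel space, such as a sequence of prices or scalarization directions, and then apply a pointwise test.

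## 6 Applications in $L^p$

Let $1\le p<\infty$, and let $\Omega\subseteq\mathbb R^n$ be nonempty, open and bounded. We use normalized Lebesgue measure $\nu$ and take $u=1$.

**Proposition 6.1.** *In $L^p(\Omega)$ the family $\mathcal H$ is $\Pi^1_2$-complete and $\mathcal H_c$ is $\Pi^1_1$-complete. A convex set $Y\in\mathcal F$ satisfies (H) if and only if it satisfies (A).*

*Proof.* Let $\lambda(d)=\int d\,d\nu$. Given $\varepsilon>0$, choose $\alpha\in\,]0,1[$ with $\alpha^{1/p}\le\varepsilon$, and independent sets $\Omega_k$ of measure $\alpha$. Then $q_k:=1-1_{\Omega_k}\in U_\varepsilon$. The functions $1_{\Omega_k}-\alpha$ are orthogonal and uniformly bounded, so they tend to zero weak$^*$ in $L^\infty$. For $d\in L^p_+$,
$$\|(d-q_k)^+\|_p\ge\int_{\Omega_k}d\,d\nu\longrightarrow\alpha\lambda(d).$$
Thus (K) fails, and Theorem 5.3(c) applies. The interval $[0,1]$ is weakly compact in $L^p$, also for $p=1$. Theorems 4.3(b) and 4.4 give the assertions on convex sets. □

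### A Model in Finance

Written for minimization, the model in [4, Section 6] asks that $Y\subseteq L^2$ contain $0$, be convex and have free disposal, and that $Y\cap(-L^2_+)$ be bounded. For closed sets of this kind, (A) can replace (H). No Borel condition can do so, because the sets of Theorem 4.4 meet all four requirements. The sets of Theorem 5.2 meet the three requirements other than convexity. So dropping convexity alone raises the complexity by one projective level.

The following set shows concretely how (A) fails to imply (H).

**Example 6.2.** Choose the vectors $q_{n,i}$ as in the preceding proof, and let $h\in L^p_+$ be essentially unbounded. For $m\in\overline{\mathbb N}$ put $G_m=\{\gamma\in\Gamma:\gamma(1)\ge m\}$, and let
$$Y:=\bigcup_{m\in\overline{\mathbb N}}\big(2^{-m}h+W(G_m)\big).$$
As in Steps 2 and 4 of the proof of Theorem 5.2, $Y\in\mathcal F$ and $\bar c\in E_W(Y,P)\setminus E(Y,P)$.

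Nevertheless (A) holds. At points of a term with finite $m$ it follows from Lemma 5.1(c). Now let $y\in W(G_\infty)$ and $c\in P\setminus\{0\}$, and apply the proof of that lemma in $W(G_m)$ with $m$ finite. For each $l$ it gives $w_l\in U_{\varepsilon_l}$ with $y+c-2^{-l}tw_l\in W(G_m)$, where $t$ does not depend on $m$. This point is within $2^{-m}\|h\|_p$ of $Y$. Letting $m\to\infty$ proves (A), since $\varepsilon_l\to0$.

## 7 Applications in $l^p$

Order intervals are compact in $l^p$, $1\le p<\infty$, and in $c_0$. These spaces therefore fall under Theorem 5.3(b), although their cones have empty interior. Here the test takes an elementary form. Let $(e_i)$ be the unit vectors.

**Proposition 7.1.** *In $l^p$ or $c_0$, a set $Y\in\mathcal F$ belongs to $\mathcal H$ if and only if, for all $y\in Y$, $i,j\in\mathbb N$ and $s>0$, there is $t>0$ with $y+se_j-te_i\in Y$.*

*Proof.* By (1), $\operatorname{qri}P$ consists of the vectors whose coordinates are all positive. If $y+se_j-q\in Y$ for such a vector $q$, then $t=q_i$ works.

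Conversely, free disposal lets us write any $v\in Y+(P\setminus\{0\})$ as $y+se_j$ with $y\in Y$ and $s>0$. So for each $M$ there is $t>0$ with $v-2te_M\in Y$. The induction at the end of the proof of Theorem 4.3, with $c_M$ a small positive multiple of $e_M$, gives (2). □

Having only countably many commodities does not guarantee a pointwise test.

**Example 7.2.** Let $L$ consist of the double sequences $x=(x_{n,k})$ with two properties: $\lambda(x):=\lim_kx_{n,k}$ exists and is independent of $n$, and $2^{-n}\sup_k|x_{n,k}|\to0$. Use the coordinatewise order and the norm $\sup_{n,k}2^{1-n}|x_{n,k}|$.

This is a separable Banach lattice, being isometric to a closed sublattice of the $c_0$-sum of countably many copies of the space of convergent sequences. Bounded double sequences are dense in it, so $u=1$ belongs to $\operatorname{qri}P$.

For fixed $n$, let $q_k$ be $u$ with its $(n,k)$ entry replaced by $0$. Then $q_k\in U_{2^{1-n}}$, and for $d\in P$,
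$$\|(d-q_k)^+\|\ge2^{1-n}d_{n,k}\longrightarrow2^{1-n}\lambda(d).$$
Thus (K) fails, and $\mathcal H$ is $\Pi^1_2$-complete.

## 8 Conclusions

For closed free-disposal sets in separable Banach lattices, we have found the exact projective complexity of the equality between efficiency and weak efficiency. Under (K), the characterization in [4] improves to the pointwise test (A), and in infinite dimension it cannot be improved further to a Borel condition. Without (K), and in particular in $L^p(\Omega)$, no reformulation removes the search for a dominating plan. Convexity restores a pointwise test when order intervals are weakly compact.

Two cases are not settled here: ordering cones that are not lattice cones, and convex sets in lattices having neither (K) nor weakly compact order intervals.

## References

[1] Becker, H., Descriptive set theoretic phenomena in analysis and topology, in "Set Theory of the Continuum", MSRI Publications 26, Springer-Verlag, New York, 1992, 1–25.

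[2] Bonnisseau, J.-M.; Crettez, B., On the characterization of efficient production vectors, *Economic Theory*, **31** (2007), 213–223.

[3] Borwein, J. M.; Lewis, A. S., Partially finite convex programming, Part I: Quasi relative interiors and duality theory, *Math. Program.*, **57** (1992), 15–48.

[4] Flores-Bazán, Fabián; Flores-Bazán, Fernando; Laengle, S., Characterizing efficiency on infinite-dimensional commodity spaces with ordering cones having possibly empty interior, Preprint 2013-26, CI²MA, Universidad de Concepción, 2013.

[5] Flores-Bazán, F.; Laengle, S.; Loyola, G., Characterizing the efficient points without closedness or free-disposability, *Cent. Eur. J. Oper. Res.*, **21** (2013), 401–410.

[6] Henig, M. I., Proper efficiency with respect to cones, *J. Optim. Theory Appl.*, **36** (1982), 387–407.

[7] Hori, A.; Sekitani, K., A closer target setting approach to boundary problems with the Russell graph measure, arXiv:2605.05860, 2026.

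[8] Kechris, A. S., "Classical Descriptive Set Theory", Springer-Verlag, New York, 1995.

[9] Luxemburg, W. A. J.; Zaanen, A. C., "Riesz Spaces I", North-Holland, Amsterdam, 1971.

[10] Schaefer, H. H., "Banach Lattices and Positive Operators", Springer-Verlag, Berlin, 1974.

[11] Tammer, C.; Zălinescu, C., Lipschitz properties of the scalarization function and applications, *Optimization*, **59** (2010), 305–319.
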